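# Weak Ergodic Theorems For Nonexpansive Semigroups On Arbitrary Sets: A Characterization Of The Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the real Banach spaces in which the weak mean ergodic theorem holds for the bounded orbits of all amenable semigroups of nonexpansive self-mappings of arbitrary, not necessarily convex, sets. They are exactly the spaces in which every bounded self-contracted sequence converges weakly. Equivalently, they are the reflexive spaces satisfying a strict inequality for iterated limits of distances. In these spaces the Cesàro means of every bounded nonexpansive orbit converge weakly. In stable spaces the condition is necessary even for a single mapping, and it says that every asymptotically equilateral sequence converges weakly. A reflexive Orlicz space on $[0,1]$ with the Luxemburg norm satisfies the condition if and only if its Young function is conditionally negative definite.

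*Mathematics Subject Classifications: 47H09, 47H25, 47H20, 46B20.*

## 1 Introduction

Let $C$ be a nonempty subset of a real Banach space $X$, and let $T:C\to C$ be nonexpansive, that is, $\|Tx-Ty\|\le\|x-y\|$ on $C$. The Cesàro means of $T$ are
$$T_nx=\frac1{n+1}\sum_{j=0}^nT^jx .$$

In 1975, Baillon [1] proved that $\{T_nx\}$ converges weakly when $C$ is a bounded closed convex subset of a Hilbert space. Strong convergence can fail, even for firmly nonexpansive mappings [2]. In 1979, Bruck [3] and Reich [17] extended Baillon's theorem to uniformly convex spaces with Fréchet differentiable norm. Amenable semigroups were treated by Rodé [18] and by Lau, Shioji and Takahashi [14].

In 1981, Bruck [4] showed that
$$\|T_nx-T(T_nx)\|\to0 \tag{1}$$
on bounded closed convex subsets of any uniformly convex space. This fact underlies the strongly convergent Cesàro mean iterations of Xu [22] and of Song and Chen [20]. In 2009, Yang, Li and Cui [23] dropped uniform convexity and assumed (1) instead, under the name *property (A)*.

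Property (A) concerns the values of $T$ off the orbit, whereas the means depend on the orbit alone. One may therefore ask in which spaces the means converge when nothing is assumed about $T$ off the orbit. In Hilbert space they converge weakly for every bounded orbit, by Djafari Rouhani's theorem on nonexpansive sequences; see [6], and see Takahashi [21] for semigroups. In 1981, Djafari Rouhani asked whether his theorem extends to Banach spaces. He restated the question in [7] and announced a partial answer for the different class of $\varphi$-nonexpansive sequences.

The purpose of this paper is to give a necessary and sufficient condition, in the spirit of the theorem of Kohlberg and Neyman [12] on $T^nx/n$. Write
$$D(\mathbf y,\mathbf z)=\lim_n\lim_m\|y_n-z_m\|,$$
with limits along a free ultrafilter. We prove that the weak ergodic theorem holds for the bounded orbits of all amenable nonexpansive semigroups on arbitrary subsets of $X$ if and only if $X$ is reflexive and
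$$D(\mathbf y,\mathbf z)>D(\mathbf z,\mathbf z)\quad\text{or}\quad D(\mathbf z,\mathbf y)>D(\mathbf y,\mathbf y) \tag{2}$$
for any two weakly convergent sequences with different limits (Theorem 10). For a single mapping, the condition is sufficient in every Banach space. It is also necessary in stable spaces (Theorem 11) and in the spaces $X\oplus_pX$ (Theorem 12). Reflexivity is necessary in every case, in contrast with linear contractions [8]. Theorem 14 classifies the reflexive Orlicz spaces on $[0,1]$.

The main step is Lemma 6, which extracts two sequences violating (2) from an orbit with two different averages. It uses a relatively independent joining, an idea due to Furstenberg [9], and a recursive selection inside sets of positive measure, as in the work of Moreira, Richter and Robertson on sumsets [16].

## 2 Preliminaries

Weak convergence is denoted by $\rightharpoonup$. We fix a free ultrafilter $\mathcal U$ on $\mathbb N$, and the limits defining $D$ are taken along $\mathcal U$. A statement holds for *most* indices if it holds on a member of the ultrafilter in use.

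For a bounded sequence $\mathbf z$, the function $\tau_{\mathbf z}(x)=\lim_m\|x-z_m\|$ is convex and 1-Lipschitz, hence weakly lower semicontinuous. Consequently:

- **(F1)** If $z_m\rightharpoonup z$, then $\tau_{\mathbf z}(x)\ge\|x-z\|$. If also $y_n\rightharpoonup y$, then $D(\mathbf y,\mathbf z)\ge\|y-z\|$.
- **(F2)** If $u_n\rightharpoonup0$, then $s\mapsto D(x+s\mathbf u,\mathbf z)$ is convex and attains its minimum at $0$. It is therefore nondecreasing on $[0,\infty)$.

The space $X$ is *stable* [13] if $D(\mathbf y,\mathbf z)=D(\mathbf z,\mathbf y)$ for all bounded sequences. A sequence $\{w_n\}$ is called

- *self-contracted* [5] if $\|w_k-w_m\|\le\|w_n-w_m\|$ whenever $n\le k\le m$;
- *asymptotically equilateral* if $\|w_n-w_m\|$ has a finite limit as $n,m\to\infty$ with $n\ne m$.

Let $S$ be a semigroup, and put $(L_ug)(s)=g(us)$ for $g\in\ell^\infty(S)$. An *invariant mean* is a positive linear functional $\mu$ on $\ell^\infty(S)$ with $\mu(1)=1$ that is invariant under left and right translations. The semigroup is *amenable* if it has such a mean. Every commutative semigroup is amenable.

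A *nonexpansive action* of $S$ on $C$ is a family of nonexpansive mappings $T(s):C\to C$ with $T(st)=T(s)T(t)$. If the orbit of $x$ is bounded, we define $T(\mu)x\in X^{**}$ by
$$\langle T(\mu)x,f\rangle=\mu\big(s\mapsto f(T(s)x)\big),\qquad f\in X^*.$$

We need three known results. The first is a case of the principle of local reflexivity.

LEMMA 1. [11] For every $u\in X^{**}$ there is a bounded net $\{y_\alpha\}$ in $X$ converging weak star to $u$ such that $\|x-y_\alpha\|\to\|x-u\|$ for every $x\in X$.

An even function $M:\mathbb R\to\mathbb R$ is *conditionally negative definite* if $\sum_{i,j}c_ic_jM(t_i-t_j)\le0$ for all finite real families with $\sum_ic_i=0$.

LEMMA 2. [19] If $M$ is continuous and conditionally negative definite and $M(0)=0$, then there are a real Hilbert space $\mathcal K$ and a continuous map $\psi:\mathbb R\to\mathcal K$ with $\psi(0)=0$ and $\|\psi(s)-\psi(t)\|^2=M(s-t)$. For $p>0$, the function $|t|^p$ is conditionally negative definite if and only if $p\le2$.

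LEMMA 3. [15] Suppose that $X$ has a weakly sequentially continuous duality mapping with gauge $\varphi$, and put $\Gamma(t)=\int_0^t\varphi$. If $u_n\rightharpoonup0$ and $x\in X$, then
$$\limsup_n\Gamma(\|x+u_n\|)=\Gamma(\|x\|)+\limsup_n\Gamma(\|u_n\|).$$

## 3 Main Results

We say that $X$ has *property (D)* if (2) holds whenever $y_n\rightharpoonup y$, $z_n\rightharpoonup z$ and $y\ne z$.

EXAMPLE 4. In a Hilbert space,
$$2D(\mathbf y,\mathbf z)^2=2\|y-z\|^2+D(\mathbf y,\mathbf y)^2+D(\mathbf z,\mathbf z)^2,$$
so property (D) holds. On the other hand, let $p>2$ and $X=(\ell_2\oplus\ell_2\oplus\mathbb R)_p$. This space is uniformly convex and uniformly smooth. Take $y_n=(e_n,0,0)$ and $z_n=(0,e_n,c)$, where $c^p=2^{p/2}-2$. All distances between distinct terms equal $\sqrt2$, so property (D) fails.

We first prepare the proof of sufficiency. Fix two invariant means $\mu_1,\mu_2$ on a semigroup $S$. By a *coefficient* we mean a function $\gamma(s)=\langle\xi,V_sv\rangle$, where the $V_s$ are linear isometries of a real Hilbert space with $V_{st}=V_tV_s$.

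Let $\mathcal W$ be the set of $g\in\ell^\infty(S)$ such that, for each $\varepsilon>0$, some coefficient $\gamma$ satisfies $\mu_i(|g-\gamma|)<\varepsilon$ for $i=1,2$. Let $\mathcal C$ be the closed linear span in $\ell^\infty(S\times S)$ of the indicators of rectangles $A\times B$. It is an algebra, and it contains $\varphi(g(t),g'(t'))$ whenever $\varphi$ is continuous and $g,g'$ are bounded.

LEMMA 5. (i) The set $\mathcal W$ is a closed unital subalgebra of $\ell^\infty(S)$, it is invariant under every $L_u$, and $\mu_1=\mu_2$ on $\mathcal W$. We may thus identify $\mathcal W$ with a space $C(K)$, and the common restriction of the means with a probability measure $\nu$ on $K$.

(ii) There are positive linear maps $E_i:\ell^\infty(S)\to L^\infty(\nu)$ with $E_i1=1$ and
$$\int w\,E_ig\,d\nu=\mu_i(wg),\qquad w\in\mathcal W.$$

(iii) The formula
$$\lambda(1_{A\times B})=\int E_11_A\cdot E_21_B\,d\nu$$
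defines a positive linear functional on $\mathcal C$ with marginals $\mu_1$ and $\mu_2$. It is invariant under $(t,t')\mapsto(ut,ut')$ for every $u\in S$.

PROOF. (i) Direct sums and tensor products show that the coefficients form a unital algebra. It is invariant under $L_u$, since $L_u\gamma(s)=\langle\xi,V_sV_uv\rangle$. These properties pass to $\mathcal W$, which is uniformly closed. For products, use
$$|gg'-\gamma\gamma'|\le\|g'\|_\infty|g-\gamma|+\|\gamma\|_\infty|g'-\gamma'|$$
and choose $\gamma$ before $\gamma'$.

Let $P$ be the orthogonal projection onto the common fixed vectors of the $V_s$. Its kernel is the closed span of the vectors $v-V_uv$, and such a vector gives the coefficient $\gamma-L_u\gamma$, which has mean zero. Hence $\mu_i(\gamma)=\langle\xi,Pv\rangle$ for both $i$. It follows that $\mu_1=\mu_2$ on $\mathcal W$.

(ii) We have $|\mu_i(wg)|\le\|g\|_\infty\int|w|\,d\nu$. Thus $w\mapsto\mu_i(wg)$ is represented by an element $E_ig$ of $L^\infty(\nu)$, and the stated properties are immediate.

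(iii) The formula is nonnegative and additive in each of $A$ and $B$, and $\lambda(1)=1$. It therefore extends to a positive functional on $\mathcal C$. Its marginals are $\mu_1$ and $\mu_2$ by (ii).

To prove invariance, we first show that $L_u\mathcal W$ is dense in $L^1(\nu)$. Given $\gamma(s)=\langle\xi,V_sv\rangle$, write $v=V_uv_1+v_0$ with $v_0$ orthogonal to the range of $V_u$. Put $Q(h)=\mu_1(s\mapsto\langle\xi,V_sh\rangle^2)$. Left invariance gives $Q(V_uh)=Q(h)$. The vectors $V_u^kv_0$, $k\ge0$, are pairwise orthogonal and have equal norms, so Bessel's inequality gives
$$nQ(v_0)=\sum_{k<n}Q(V_u^kv_0)\le\|\xi\|^2\|v_0\|^2\qquad\text{for all }n.$$
Hence $Q(v_0)=0$, and $\gamma$ agrees $\nu$-almost everywhere with $L_u\gamma_1$, where $\gamma_1(s)=\langle\xi,V_sv_1\rangle$. Coefficients are dense in $L^1(\nu)$, so the claim follows.

On $C(K)$, the homomorphism $L_u$ is composition with a continuous $\nu$-preserving map $\sigma_u$. For $w\in\mathcal W$,
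$$\int (w\circ\sigma_u)\,E_i(L_ug)\,d\nu=\mu_i(wg)=\int(w\circ\sigma_u)\,(E_ig\circ\sigma_u)\,d\nu .$$
By density, $E_i(L_ug)=E_ig\circ\sigma_u$. This proves the invariance of $\lambda$ on rectangles, and hence on $\mathcal C$.

The next lemma is purely metric.

LEMMA 6. Let $\{x_s\}_{s\in S}$ be a bounded family in a metric space with
$$d(x_{us},x_{ut})\le d(x_s,x_t),\qquad u,s,t\in S.$$
Suppose that $c\in\ell^\infty(S)$ and $\mu_1(c)>\mu_2(c)$ for two invariant means. Then there are sequences $\{a_i\}$, $\{b_i\}$ in $S$ with $\inf_ic(a_i)>\sup_ic(b_i)$ and
$$|d(x_{a_i},x_t)-d(x_{b_i},x_t)|<1/i\qquad\text{whenever }t\in\{a_j,b_j\}\text{ and }j>i. \tag{3}$$

PROOF. Let $H$ be the Hilbert space obtained from $\mathcal C$ with the semi-inner product $\langle F,G\rangle=\lambda(FG)$. By Lemma 5, the formula $(V_uF)(t,t')=F(ut,ut')$ defines isometries of $H$, and $V_{st}=V_tV_s$. Put $h_s(t)=d(x_s,x_t)$. We write $\lambda(A\times B)$ for $\lambda(1_{A\times B})$.

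*Step 1.* Let $\varphi:\mathbb R^2\to[0,1]$ be $\ell$-Lipschitz for the $\ell_1$ norm, and put $\Phi_s(t,t')=\varphi(h_s(t),h_s(t'))$. We claim that $s\mapsto\langle\Phi_s,v\rangle$ belongs to $\mathcal W$ for every $v\in H$.

Set $\kappa(s)=\mu_1(h_s)+\mu_2(h_s)$. The hypothesis says that $L_uh_{ur}\le h_r$. Using the marginals of $\lambda$ and the invariance of the means, we get
$$\|\Phi_r-V_u\Phi_{ur}\|^2\le\lambda(|\Phi_r-V_u\Phi_{ur}|)\le\ell\,(\kappa(r)-\kappa(ur)).$$
Given $\varepsilon>0$, choose $r$ with $\ell\,(\kappa(r)-\inf\kappa)<\varepsilon^2$. Then, for every $u\in S$, the number
$$\langle\Phi_{ur},v\rangle=\langle V_u\Phi_{ur},V_uv\rangle$$
differs by at most $\varepsilon\|v\|$ from
$$\langle\Phi_r,V_uv\rangle=\langle V_r\Phi_r,V_{ur}v\rangle .$$
Thus our function is within $\varepsilon\|v\|$ of a coefficient on the set $Sr$. Right invariance of $\mu_1$ and $\mu_2$ proves the claim.

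*Step 2.* Suppose that $\lambda(A\times B)>0$ and $\varepsilon>0$. We claim that there are $a\in A$ and $b\in B$ such that the set $\Omega=\{t:|h_a(t)-h_b(t)|<\varepsilon\}$ satisfies
$$\lambda\big((A\cap\Omega)\times(B\cap\Omega)\big)>0. \tag{4}$$

Let $R$ be the diameter of the family. Choose Lipschitz functions $\varphi_1,\dots,\varphi_k:\mathbb R^2\to[0,1]$ that sum to $1$ on $[0,R]^2$ and have supports of diameter less than $\varepsilon$. Let $\Phi_s^1,\dots,\Phi^k_s$ be the corresponding functions from Step 1, and put
$$\Theta(s)=\big(1_{A\times B}\Phi_s^1,\dots,1_{A\times B}\Phi_s^k\big)\in H^k .$$
Then $\|\Theta(s)\|\le1$. Multiplication by $1_{A\times B}$ is a bounded self-adjoint operator on $H$. Hence, by Step 1, the function $g_v(s)=\langle\Theta(s),v\rangle$ belongs to $\mathcal W$ for each $v\in H^k$. Define $\xi\in H^k$ by
$$\langle\xi,v\rangle=\int g_v\cdot E_11_A\cdot E_21_B\,d\nu .$$
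For $v=(1,\dots,1)$, the function $g_v$ is the constant $\lambda(A\times B)$. Thus $\langle\xi,v\rangle=\lambda(A\times B)^2$, and $\xi\ne0$.

If $v$ is orthogonal to $\Theta(A)$, then $g_v$ vanishes on $A$, and
$$|\langle\xi,v\rangle|\le\int|g_v|\,E_11_A\,d\nu=\mu_1(|g_v|1_A)=0 .$$
So $\xi$ lies in the closed span of $\Theta(A)$. In the same way, it lies in the closed span of $\Theta(B)$. These two spans are therefore not orthogonal, and some $a\in A$, $b\in B$ satisfy
$$0\ne\langle\Theta(a),\Theta(b)\rangle=\lambda\Big(1_{A\times B}\sum_j\Phi_a^j\Phi_b^j\Big).$$
The sum takes values in $[0,1]$ and vanishes outside $\Omega\times\Omega$. This proves (4).

*Step 3.* Put $\delta=\mu_1(c)-\mu_2(c)$. Partition $S$ into finitely many sets on which $c$ oscillates by at most $\delta/4$. The function $c(t)-c(t')$ has $\lambda$-mean $\delta$. Hence two members $A_0,B_0$ of the partition satisfy $\lambda(A_0\times B_0)>0$ and $\sup_{A_0}c-\inf_{B_0}c\ge\delta$. It follows that
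$$\inf_{A_0}c-\sup_{B_0}c\ge\delta/2 .$$

For $i\ge1$, apply Step 2 to $A_{i-1}\times B_{i-1}$ with $\varepsilon=1/i$. This gives $a_i$, $b_i$ and $\Omega_i$. Put $A_i=A_{i-1}\cap\Omega_i$ and $B_i=B_{i-1}\cap\Omega_i$. Then $a_j,b_j\in\Omega_i$ for $j>i$, which is (3).

We turn to necessity. Here approximate relations between distances must be converted into exact inequalities. Fix a sequence $i(k)\in\{0,1\}$ whose arithmetic means have both $0$ and $1$ as cluster points.

LEMMA 7. Let $\{y^0_\alpha\}$ and $\{y^1_\alpha\}$ be bounded families in $X$, let $\mathcal V$ be an ultrafilter on their common index set, and put $\tau_j(x)=\lim_{\mathcal V}\|x-y_\alpha^j\|$. Suppose that there are numbers $d_0,d_1$ such that

(i) $\lim_{\mathcal V}\tau_j(y^i_\alpha)=d_j$ for all $i,j\in\{0,1\}$;

(ii) for each $i$ and each $\varepsilon>0$, for most $\alpha$ there is $w\in X$ with $\|w-y_\alpha^i\|<\varepsilon$, $\tau_0(w)>d_0$ and $\tau_1(w)>d_1$.

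Then one can choose recursively indices $\alpha_k$ and a self-contracted sequence $\{w_k\}$ with $\|w_k-y^{i(k)}_{\alpha_k}\|<1/k$. Each $\alpha_k$ may be required to lie in a member of $\mathcal V$ that depends on the earlier choices.

If $d_0=d_1$, then $\{w_k\}$ is asymptotically equilateral, and $w_k\mapsto w_{k+1}$ is a well-defined nonexpansive mapping.

PROOF. Let $\eta_k^-$ and $\eta_k^+$ denote the smaller and the larger of the two numbers $\tau_j(w_k)-d_j$. We arrange that
$$0<\eta_k^-\le\eta_k^+<\tfrac13\eta_{k-1}^-,\qquad \big|\,\|w_n-w_k\|-\tau_{i(k)}(w_n)\big|<\tfrac12\eta_n^-\quad(n<k).$$
For $k=1$ only positivity is required, and (ii) provides it. For $k>1$, take $0<\varepsilon<\min\{1/k,\eta_{k-1}^-/6\}$. For most $\alpha$, the point $y=y_\alpha^{i(k)}$ satisfies
$$|\tau_j(y)-d_j|<\varepsilon\quad(j=0,1),\qquad \big|\,\|w_n-y\|-\tau_{i(k)}(w_n)\big|<\varepsilon\quad(n<k),$$
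and it admits a point $w$ as in (ii). Choose such an $\alpha_k$ in the prescribed set, and let $w_k=w$.

For $n<m$ we now have
$$\tfrac12\eta_n^-<\|w_n-w_m\|-d_{i(m)}<\tfrac32\eta_n^+,$$
while $\frac32\eta_{n+1}^+<\frac12\eta_n^-$. Hence $\|w_k-w_m\|<\|w_n-w_m\|$ for $n<k<m$. If $d_0=d_1$, the same estimates show that the terms are distinct, that $\|w_{n+1}-w_{m+1}\|<\|w_n-w_m\|$ for $n<m$, and that the distances tend to $d_0$.

LEMMA 8. If $X$ is not reflexive, then it contains a bounded self-contracted sequence whose Cesàro means do not converge weakly. The sequence can be chosen to be asymptotically equilateral and to be an orbit of a nonexpansive mapping.

PROOF. Take $u\in X^{**}$ with $\theta=\operatorname{dist}(u,X)>0$. Let $\{y_\alpha\}$ be the net of Lemma 1, and let $\mathcal V$ be an ultrafilter containing its tails. We use $y^0_\alpha=y^1_\alpha=y_\alpha$, so that $\tau_0(x)=\tau_1(x)=\tau(x):=\|x-u\|$. Put $d_0=d_1=\lim_{\mathcal V}\tau(y_\alpha)$.

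Given $x\in X$ and $\varepsilon>0$, choose a unit functional $f\in X^*$ with $\langle x-u,f\rangle>\tau(x)-\varepsilon/4$. Then choose $e\in X$ with $\|e\|<1$ and $f(e)>3/4$. We obtain $\tau(x+\varepsilon e)>\tau(x)+\varepsilon/2$. This verifies condition (ii) of Lemma 7.

We apply that lemma together with James's selection of functionals [10]. The distance from $u$ to $\operatorname{span}\{w_1,\dots,w_{k-1}\}$ is at least $\theta$. So at step $k$ we can choose a unit functional $f_k\in X^*$ that vanishes on this span and satisfies $\langle u,f_k\rangle>\theta/2$. We require that $f_l(y_{\alpha_k})>\theta/2$ for all $l\le k$.

If the Cesàro means of $\{w_k\}$ had a weak limit $w$, then $f_l(w)\ge\theta/2$ for every $l$. But $w$ would lie in the closed span of the $w_k$, which forces $f_l(w)\to0$. This is a contradiction.

LEMMA 9. Suppose that $y_n\rightharpoonup y$, $z_n\rightharpoonup z$, $y\ne z$, and that (2) fails. Then $X$ contains a bounded self-contracted sequence whose Cesàro means do not converge weakly. The sequence can be chosen to be asymptotically equilateral and to be an orbit of a nonexpansive mapping in either of the following cases:

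(i) $X$ is stable;

(ii) some linear isometry of $X$ interchanges $y_n$ and $z_n$ for every $n$.

PROOF. Write $y_n=y+u_n$, $z_n=z+v_n$ and $e=y-z$. Put $d_0=D(\mathbf y,\mathbf y)$ and $d_1=D(\mathbf z,\mathbf z)$. For $s,t\ge0$ define
$$F(s,t)=D(y+s\mathbf u,\,z+t\mathbf v)-td_1,\qquad G(s,t)=D(z+t\mathbf v,\,y+s\mathbf u)-sd_0 .$$
Both functions are continuous and convex. By (F2), $F$ is nondecreasing in $s$ and $G$ is nondecreasing in $t$. The closed convex set $\Sigma=\{F\le0,\ G\le0\}$ contains $(1,1)$. By (F1), its points satisfy $sd_0\ge\|e\|$ and $td_1\ge\|e\|$.

Choose $(s,t)\in\Sigma$ minimizing $s+t$. In case (ii) we have $d_0=d_1$ and $F(s,t)=G(t,s)$, so we may and do take $s=t$. Replace $\mathbf u,\mathbf v$ by $s\mathbf u,t\mathbf v$, and $d_0,d_1$ by $sd_0,td_1$. The chosen point then becomes $(1,1)$.

For $0<t<1$ we have $G(1,t)\le0$, so minimality gives $F(1,t)>0$. Similarly, $G(s,1)>0$ for $0<s<1$. By continuity,
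$$D(\mathbf y,\mathbf z)=d_1,\qquad D(\mathbf z,\mathbf y)=d_0 .$$
This is condition (i) of Lemma 7 for $\mathbf y^0=\mathbf y$, $\mathbf y^1=\mathbf z$ and $\mathcal V=\mathcal U$. It also shows that $d_0=d_1$ in case (i) of the present lemma.

We verify condition (ii) of Lemma 7 for $\mathbf y$; the argument for $\mathbf z$ is symmetric. Multiplying $F(1,1/\theta)>0$ by $\theta>1$ and using (F2), we get
$$D(z+\theta e+\sigma\mathbf u,\ \mathbf z)>d_1\qquad(\sigma\ge\theta>1). \tag{5}$$

Next, put $\chi(\sigma)=D(\sigma\mathbf u,\mathbf u)$ and $r=\lim_n\|u_n\|$. The function $\chi$ is convex, with $\chi(0)=r$ and $\chi(1)=d_0>0$. By (F1), $\chi(\sigma)\ge\sigma r$, and in particular $d_0\ge r$. We claim that $\chi(\sigma)>d_0$ for $\sigma>1$. If $d_0>r$, this follows from convexity. If $d_0=r$, it follows from $\chi(\sigma)\ge\sigma r$.

Given $\sigma>1$, choose $\theta\in(1,\sigma)$ with $(\theta-1)\|e\|<\chi(\sigma)-d_0$, and put $y_n'=z+\theta e+\sigma u_n$. Then
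$$D(\mathbf y',\mathbf y)\ge\chi(\sigma)-(\theta-1)\|e\|>d_0,$$
and $D(\mathbf y',\mathbf z)>d_1$ by (5). Moreover, $\sup_n\|y_n'-y_n\|\to0$ as $\sigma\to1$. Condition (ii) follows.

Apply Lemma 7 with $\alpha_k\ge k$. For $f\in X^*$ we obtain $f(w_k)=f(y)-i(k)f(e)+o(1)$. When $f(e)\ne0$, the Cesàro means of this sequence diverge.

THEOREM 10. For a real Banach space $X$, the following are equivalent.

(a) For every nonexpansive action of an amenable semigroup on a subset of $X$, and every point $x$ with bounded orbit, $T(\mu)x$ belongs to $X$ and does not depend on the invariant mean $\mu$.

(b) Every bounded self-contracted sequence in $X$ converges weakly.

(c) $X$ is reflexive and has property (D).

These conditions imply:

(d) For every subset $C$ of $X$, every nonexpansive $T:C\to C$ and every $x\in C$ with bounded orbit, $\{T_nx\}$ converges weakly.

Moreover, under (a)–(c), the means $T_nT^kx$ converge weakly to the same limit, uniformly in $k\ge0$. Condition (d) alone implies that $X$ is reflexive.

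PROOF. (c)⇒(a). Reflexivity gives $T(\mu)x\in X$. Put $x_s=T(s)x$, and suppose that two invariant means give different points. Then for some $f\in X^*$, the function $c(s)=f(x_s)$ satisfies the hypothesis of Lemma 6.

Put $y_i=x_{a_i}$ and $z_i=x_{b_i}$. Passing to a common subsequence preserves (3), so we may assume that $y_i\rightharpoonup y$ and $z_i\rightharpoonup z$. We have $f(y)>f(z)$. On the other hand, (3) gives
$$D(\mathbf y,\mathbf z)=D(\mathbf z,\mathbf z),\qquad D(\mathbf z,\mathbf y)=D(\mathbf y,\mathbf y).$$
This contradicts property (D).

(a)⇒(b). Let $\{w_n\}$ be bounded and self-contracted. Then
$$\|w_{\max\{k,n\}}-w_{\max\{k,m\}}\|\le\|w_n-w_m\|\qquad\text{for all }k,n,m.$$
Hence $T(k)w_n=w_{\max\{k,n\}}$ is a well-defined nonexpansive action of the commutative semigroup $(\mathbb N,\max)$ on the set of terms. The limit along any free ultrafilter is an invariant mean on this semigroup. By (a), $\{w_n\}$ has the same weak limit along all free ultrafilters, so it converges weakly.

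(b)⇒(c). This follows from Lemmas 8 and 9.

Now assume (a), and let $\{k_n\}$ be any sequence of nonnegative integers. Every weak star cluster point of the functionals
$$g\mapsto\frac1{n+1}\sum_{j=0}^ng(k_n+j)$$
is an invariant mean on the additive semigroup of nonnegative integers. Thus $T_nT^{k_n}x$ converges weakly to the point given by (a). This proves (d), together with the uniformity in $k$. The last assertion follows from Lemma 8.

The proof shows that (a) already follows from its own special case for commutative semigroups. In the next two theorems, one mapping suffices.

THEOREM 11. If $X$ is stable, then (a)–(d) are equivalent to each other and to:

(e) Every asymptotically equilateral sequence in $X$ converges weakly.

PROOF. Assume (c), and take an asymptotically equilateral sequence. It is bounded. For any two weakly convergent subsequences, the four numbers in (2) are equal, so their limits coincide. Reflexivity now gives (e).

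If (c) fails, then Lemma 8 or Lemma 9(i) gives a sequence that violates both (d) and (e). The remaining implications are in Theorem 10.

THEOREM 12. Let $X\ne\{0\}$ be any real Banach space and $1\le p<\infty$. In the space $X\oplus_pX$, conditions (a)–(d) are equivalent. They hold if and only if $X$ is reflexive and
$$D(\mathbf y,\mathbf z)^p+D(\mathbf z,\mathbf y)^p>D(\mathbf y,\mathbf y)^p+D(\mathbf z,\mathbf z)^p \tag{6}$$
for all weakly convergent sequences in $X$ with different limits.

PROOF. Assume reflexivity and (6). If the two limits coincide, translate one sequence by a small nonzero vector and let that vector tend to zero. This gives (6) with $\ge$. Since $D^p$ is additive over the two coordinates, (6) holds in $X\oplus_pX$. It implies (2), so that space satisfies (c).

Conversely, assume (d) in $X\oplus_pX$. Then $X$ is reflexive by Theorem 10. If (6) fails, put $Y_n=(y_n,z_n)$ and $Z_n=(z_n,y_n)$. Their weak limits differ, and
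$$D(\mathbf Y,\mathbf Z)=D(\mathbf Z,\mathbf Y)\le D(\mathbf Y,\mathbf Y)=D(\mathbf Z,\mathbf Z).$$
Interchanging the coordinates is an isometry, so Lemma 9(ii) contradicts (d).

The following consequence applies to the spaces considered by Song and Chen [20]. It needs neither uniform convexity, nor property (A), nor a convex domain.

COROLLARY 13. Every reflexive Banach space with a weakly sequentially continuous duality mapping satisfies (a)–(d).

PROOF. By passing to subsequences, Lemma 3 holds with limits along $\mathcal U$ in place of upper limits. Put $R_y=\lim_n\Gamma(\|y_n-y\|)$, and define $R_z$ in the same way. Two applications of the lemma give
$$\Gamma(D(\mathbf y,\mathbf z))=\Gamma(\|y-z\|)+R_y+R_z,\qquad \Gamma(D(\mathbf z,\mathbf z))=2R_z .$$
If $y\ne z$ and $R_y\ge R_z$, the first inequality in (2) holds. The other case is symmetric.

Let $M:\mathbb R\to[0,\infty)$ be even and convex, and suppose that it vanishes only at $0$. Put $\rho(x)=\int_0^1M(x(\omega))\,d\omega$. The Orlicz space $L^M[0,1]$ carries the Luxemburg norm $\|x\|=\inf\{r>0:\rho(x/r)\le1\}$.

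THEOREM 14. Suppose that $L^M[0,1]$ is reflexive. Then each of (a)–(d) holds in this space if and only if $M$ is conditionally negative definite. When the condition fails, (d) fails for an isometric self-mapping of a bounded set.

PROOF. *Sufficiency.* We verify property (D). Let $\psi$ be as in Lemma 2. Then $\sqrt M$ is subadditive, so $M(2t)\le4M(t)$. Convexity gives $\rho(\theta x)\le(3\theta-2)\rho(x)$ for $1\le\theta\le2$. Thus $\rho$ is bounded on bounded sets, and for such $\theta$,
$$\|x\|\le\theta\ \Rightarrow\ \rho(x)\le3\theta-2,\qquad \|x\|\ge1/\theta\ \Rightarrow\ \rho(x)\ge1/(3\theta-2). \tag{7}$$

Suppose that $y_n\rightharpoonup y$, $z_n\rightharpoonup z$, $y\neq z$, and that (2) fails. By (F1), symmetry and scaling, we may assume that
$$D(\mathbf y,\mathbf z)\le1=D(\mathbf z,\mathbf z)\le D(\mathbf y,\mathbf y).$$
By (7), the same relations hold for $D_\rho(\mathbf y,\mathbf z)=\lim_n\lim_m\rho(y_n-z_m)$.

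Now $\rho(x-x')$ is the squared distance between $\psi\circ x$ and $\psi\circ x'$ in the Hilbert space $L^2([0,1],\mathcal K)$. Let $Y$ and $Z$ be the weak limits along $\mathcal U$ of $\psi\circ y_n$ and $\psi\circ z_n$. Then
$$2\|Y-Z\|^2=2D_\rho(\mathbf y,\mathbf z)-D_\rho(\mathbf y,\mathbf y)-D_\rho(\mathbf z,\mathbf z)\le0,$$
so $Y=Z$.

It remains to recover $y$ and $z$ from $Y$ and $Z$. For $R>0$ define
$$g_R(t)=\frac1{2M(R)}\int_0^R\big(M(t+s)-M(t-s)\big)\,ds=\frac1{2M(R)}\left(\int_{R-t}^{R+t}M-\int_{-t}^tM\right).$$
Since $M(t+s)-M(t-s)=2\langle\psi(t),\psi(s)-\psi(-s)\rangle$, the function $g_R$ has the form $\langle\psi(\cdot),k_R\rangle$ with $k_R\in\mathcal K$. Therefore $Y=Z$ implies
$$\lim_{\mathcal U}\int_Ag_R(y_n)=\lim_{\mathcal U}\int_Ag_R(z_n) \tag{8}$$
for every measurable set $A$.

We have $|\sqrt{M(R+t)}-\sqrt{M(R)}|\le\sqrt{M(t)}$ and $M(R)\to\infty$. Hence $g_R(t)\to t$ uniformly on bounded sets as $R\to\infty$.

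We also have $|g_R(t)|\le6|t|$. Indeed, $g_R$ is odd and is nonnegative for $t\ge0$. For $0\le t\le R$, the second formula gives $g_R(t)\le tM(2R)/M(R)\le4t$. For $t\ge R\ge s\ge0$, subadditivity and monotonicity give
$$M(t+s)-M(t-s)\le2\sqrt{M(2s)}\sqrt{M(2t)}\le2\cdot2\sqrt{M(R)}\cdot\frac{3t}R\sqrt{M(R)},$$
and the first formula yields $g_R(t)\le6t$.

The sequences $\{y_n\}$ and $\{z_n\}$ converge weakly in $L^1$, so they are uniformly integrable. Hence $\sup_n\|g_R(y_n)-y_n\|_1\to0$, and likewise for $\{z_n\}$. Letting $R\to\infty$ in (8) gives $\int_Ay=\int_Az$ for every $A$. This contradicts $y\ne z$.

*Necessity.* Put $I(\alpha,\beta)=\iint M(s-t)\,d\alpha(s)\,d\beta(t)$. Suppose that $M$ is not conditionally negative definite. Normalizing the positive and negative parts of a violating family, we find finitely supported probability measures $\alpha,\beta$ with
$$2I(\alpha,\beta)<I(\alpha,\alpha)+I(\beta,\beta).$$
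We may assume that the mean of $\alpha$ is at least that of $\beta$. Translate $\alpha$ to the right until equality holds, which is possible because $M(t)\to\infty$. The two means are now different.

Choose $0<\eta<1/2$ with $2\eta I(\alpha,\beta)<1$, and then $R>0$ with
$$2\eta I(\alpha,\beta)+\tfrac12(1-2\eta)M(R)=1 .$$
Split $[0,1]$ into intervals $\Omega_1,\Omega_2,\Omega_3$ of lengths $\eta,\eta,1-2\eta$. Choose functions $w_k$ that are independent on each interval, for normalized Lebesgue measure, with the following laws:

- on $\Omega_1$ and $\Omega_2$, the laws are $\alpha$ and $\beta$ if $i(k)=0$, and $\beta$ and $\alpha$ if $i(k)=1$;
- on $\Omega_3$, the law is uniform on $\{0,R\}$.

Then $\rho(w_n-w_m)=1$, and hence $\|w_n-w_m\|=1$, for all $n\ne m$. So $w_k\mapsto w_{k+1}$ is an isometry. The integral $\int_{\Omega_1}w_k$ takes one of two different values according to $i(k)$, so its Cesàro means diverge. Thus (d) fails, and so do (a)–(c).

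For $M(t)=|t|^p$ with $1<p<\infty$, the condition reads $p\le2$. Our last example shows that Theorem 14 goes beyond uniform convexity even on convex domains, and that the ergodic theorem can hold where property (A) fails.

EXAMPLE 15. Define $M$ by $M(0)=M'(0)=0$ and
$$M''(t)=\sum_{k\in\mathbb Z}(1-|t-4k|)_+ .$$
The Fourier coefficients of $M''$ are nonnegative and summable. Hence $M$ is a series with nonnegative coefficients in $t^2$ and the functions $1-\cos(k\pi t/2)$, and it is conditionally negative definite. Since $M(t)\asymp t^2$, the space $L^M[0,1]$ is a renorming of $L^2[0,1]$. It satisfies (a)–(d) by Theorem 14.

The function $M$ is affine on $[1,3]$, so the space is not strictly convex. Take $x$ and $e\ne0$ with $\|x\|=\|x\pm e\|=1$, and a unit functional $f$ with $f(x)=1$. Since $\|sx+te\|\le|s|$ for $|t|\le|s|$, the formula
$$Tv=-f(v)x+(1-|f(v)|)e$$
defines a nonexpansive self-mapping of the unit ball. We have $Tx=-x$ and $T(-x)=x$, so $T_nx\to0$. But $T0=e$. Thus property (A) fails, and the ergodic limit is not a fixed point.

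We do not know whether (d) implies (c) in every Banach space. That implication is proved here for stable spaces, for the spaces $X\oplus_pX$, and for the Orlicz spaces of Theorem 14.
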